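# The Cost of Each Additional Jump in Perfect Sign Recovery by Seminorm Penalties

Claude

*Autonomous unpublished manuscript*

Rinaldo (2014) showed that the fused lasso cannot reliably recover the jumps of a staircase, and gave a condition under which it recovers alternating jumps. Here I determine how much is gained by replacing total variation with the best possible seminorm. Assume Gaussian noise, deterministic tuning, and a failure probability polynomially small in the signal length $n$. To recover all signals with at most $J$ jumps and blocks of length at least $b\le n/4$, the best seminorm needs a minimum jump of order $\sigma\sqrt{\log n}\,A_J(n/b)$, uniformly in $J$. The function $A_J(N)$ is explicit. It is asymptotic to $(\log N)^J/J!$ for fixed $J$, and it reaches order $N$ at about $0.838\log N$ jumps. For other convex penalties, and for data-dependent tuning with $J\ge2$, I prove corresponding lower bounds on the distance between the fit and the data.

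## 1 Introduction

We observe
$$Y_i=\mu^0_i+\epsilon_i,\qquad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors. For $x\in\mathbb R^n$ put $(Dx)_t=x_{t+1}-x_t$. The *jumps* of $x$ are the indices $t$ with $(Dx)_t\ne0$. They cut $\{1,\dots,n\}$ into *blocks*, and $V(x)$ denotes the space of vectors that are constant on each block of $x$.

Fix integers $J\ge1$, $b\ge1$ and $n\ge4b$. A vector is *admissible* if it has at most $J$ jumps and all its blocks have length at least $b$. A *staircase* is a nondecreasing admissible vector, possibly constant. Let $\Theta(\delta)$ be the set of admissible vectors whose jumps all have magnitude at least $\delta$, and let $\Theta^\uparrow(\delta)$ be the set of staircases in it. There is no upper limit on the magnitudes.

Given a seminorm $R$ and $\lambda>0$, we study the estimator
$$\widehat\mu=\operatorname{argmin}_{\mu\in\mathbb R^n}\ \tfrac12\|Y-\mu\|^2+\lambda R(\mu)\tag{1}$$
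and the event of *perfect sign recovery*
$$\{\operatorname{sgn}(D\widehat\mu)=\operatorname{sgn}(D\mu^0)\}.\tag{2}$$

The fused lasso has $R(\mu)=\|D\mu\|_1$. For this penalty, Rinaldo (2014) shows that a block of length $m$ between two upward jumps limits the probability of (2) to $1/m$. See also Harchaoui and Lévy-Leduc (2010), Qian and Jia (2012) and Rojas and Wahlberg (2014). For alternating jumps he obtains (2) with high probability when $\delta\gtrsim\sigma(b_{\max}/b_{\min})\sqrt{\log n}$. The ratio of the longest block to the shortest can be of order $n/b$ even with one jump.

We ask how far a change of penalty can improve these conclusions. For $0<\alpha<1/2$, let $\delta^*$ be the infimum of the $\delta$ for which some seminorm and some deterministic $\lambda$ achieve (2) with probability at least $1-\alpha$ at every $\mu^0\in\Theta(\delta)$. Both may depend on $n,J,b,\sigma,\alpha$ and $\delta$. Define $\delta^\uparrow\le\delta^*$ in the same way from $\Theta^\uparrow(\delta)$.

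Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and set
$$W_i=\min\{U_i,\tfrac12\},\qquad \Pi_j=W_1\cdots W_j,\qquad A_j(N)=\mathbb E\min\{N,1/\Pi_j\},$$
with $\Pi_0=1$. Write $z_\alpha$ for the upper $\alpha$ quantile of $N(0,1)$.

**Theorem 1.1.** *For all $J\ge1$, $n\ge4b$ and $0<\alpha<1/2$,*
$$\tfrac17\,\sigma z_\alpha\,A_J(n/b)\ \le\ \delta^\uparrow\ \le\ \delta^*\ \le\ 5\sigma\sqrt{2\log(2n/\alpha)}\;A_J(n/b).$$
*Moreover,*
$$\delta^\uparrow\le6\sigma\sqrt{\log(5(J+1)/\alpha)}\;A_J(n/b).$$

At the level $\alpha=n^{-c}\le1/4$, both thresholds are therefore of order $\sigma\sqrt{\log n}\,A_J(n/b)$, with constants depending only on $c$. For staircases, the bounds match up to absolute constants whenever $\alpha\le1/(4J)$.

For comparison, thresholding $DY$ recovers every signal once $\delta\gtrsim\sigma\sqrt{\log(n/\alpha)}$. The extra factor $A_J(N)$ is computed in the Appendix. As $N\to\infty$:

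- for fixed $J$, it is asymptotic to $(\log N)^J/J!$;
- for $J\sim\kappa\log N$ with $\kappa<1/(\tfrac12+\log2)\approx0.838$, it is polynomially smaller than $N$;
- for $\kappa$ above this value, it is asymptotic to $N$.

Several seminorms are known to repair the staircase failure. Owrang et al. (2017) and Hejný et al. (2024, Proposition 4.4) put concave weights on the differences and obtain recovery in the limit of small noise. Bach (2011) puts concave weights on the gaps between sorted coordinates. With parabolic weights, his Theorem 1 gives $\delta^\uparrow\lesssim\sigma(n/b)\sqrt{\log(n/\alpha)}$, the best earlier bound known to me. Theorem 1.1 replaces $n/b$ by the optimal factor for every $J$. Lower bounds over whole classes of convex penalties appear in Celentano and Montanari (2022), for squared error in regression with Gaussian designs.

## 2 The Dual Solutions at Large Signals

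Let $R$ be the support function of a compact convex set $K$, as every seminorm is. We use the following standard facts (Rockafellar, 1970, Sections 23 and 24). The subdifferential $\partial R(x)=\{r\in K:\langle r,x\rangle=R(x)\}$ is unchanged by positive scaling of $x$ and has a closed graph. The directional derivative is $R'(x;v)=\max_{r\in\partial R(x)}\langle r,v\rangle$. By monotonicity of $\partial R$,
$$\langle r,v\rangle\ge R'(x;v)\qquad\text{for all } r\in\partial R(x+\eta v),\ \eta>0.\tag{3}$$
The solution of (1) is characterized by $Y-\widehat\mu\in\lambda\,\partial R(\widehat\mu)$.

We say that $R$ has *margin $\tau$ at $x$* if $R'(x;v)\ge\tau\|v\|$ for all $v\perp V(x)$. This is a quantitative relative of the irrepresentability conditions in Vaiter et al. (2018) and Hejný et al. (2024).

**Lemma 2.1.** *Suppose that (1), with $\lambda=1$, achieves (2) with probability at least $1-\alpha$ throughout $\Theta^\uparrow(\delta)$. Then $R$ has margin $\sigma z_\alpha$ at every staircase.*

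*Proof.* Fix a staircase $x$ and $v\perp V(x)$. For large integers $M$ we have $Mx\in\Theta^\uparrow(\delta)$. By Fatou's lemma, with probability at least $1-\alpha$, recovery from $Y=Mx+\epsilon$ holds for infinitely many $M$. Fix such an $\epsilon$ and let $M\to\infty$ along these values.

The residuals $r_M=Y-\widehat\mu$ lie in $K$, so $\widehat\mu/M\to x$. Also $r_M\in\partial R(\widehat\mu/M)$ and $r_M-\epsilon\in V(x)$. Any limit point $r$ thus lies in $\partial R(x)$ and satisfies $\langle r,v\rangle=\langle\epsilon,v\rangle$. Hence $\mathbb P(\langle\epsilon,v\rangle\le R'(x;v))\ge1-\alpha$, which is the claim. ∎

The conclusion holds at staircases with arbitrarily small jumps, so we may insert jumps one at a time. For a block $(i,i+\ell]$ of $x$ and an integer $0<s<\ell$, define
$$h_s=\mathbf 1_{(i+s,i+\ell]}-\frac{\ell-s}{\ell}\mathbf 1_{(i,i+\ell]},\qquad G(s)=\frac{R'(x;h_s)}{s(\ell-s)}.$$
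We call $G$ the *profile* of the block. Note that $h_s\perp V(x)$ and $\|h_s\|^2=\|h_s\|_1/2=s(\ell-s)/\ell$. For small $\eta>0$, adding $\eta h_s$ to $x$ splits the block by an upward jump and preserves the signs of the other jumps.

**Lemma 2.2.** *Let $0<s<t<\ell$. Let $G^-_\eta$ be the profile of the left piece in $x+\eta h_t$, and $G^+_\eta$ that of the right piece in $x+\eta h_s$. Then*
$$(\ell-s)G(s)-(\ell-t)G(t)\ge(t-s)\limsup_{\eta\downarrow0}G^-_\eta(s),$$
$$tG(t)-sG(s)\ge(t-s)\limsup_{\eta\downarrow0}G^+_\eta(t-s).$$

*Proof.* The vector attached to position $s$ of the left piece is $h_s-(s/t)h_t$. Choose $r_\eta\in\partial R(x+\eta h_t)$ to maximize the inner product with it. By (3), $\langle r_\eta,h_t\rangle\ge R'(x;h_t)$. By compactness and the closed graph property, $\limsup\langle r_\eta,h_s\rangle\le R'(x;h_s)$. Therefore
$$s(t-s)\limsup G_\eta^-(s)\le R'(x;h_s)-\frac st R'(x;h_t).$$
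Dividing by $s$ gives the first inequality. The second follows in the same way from the vector $h_t-\frac{\ell-t}{\ell-s}h_s$. ∎

## 3 Perfect Sign Recovery

### The Lower Bound

A margin at the end of a piece of length $t$ contributes about $1/t$ in Lemma 2.2, and summing over $t$ produces a logarithm. The result acts as a larger margin for staircases with one jump fewer, so the argument can be repeated.

To track the repetition without losing a constant at each step, put $d=2b$ and
$$\gamma_j(\ell)=\mathbb E\,\frac1{(\ell-3d)\Pi_j+3d},\qquad \ell>0.$$
This function is nonincreasing, with $\gamma_0(\ell)=1/\ell$ and $\gamma_j(\ell)\le1/\min\{\ell,3d\}$. It also satisfies
$$\gamma_j(\ell)=\mathbb E\,\gamma_{j-1}\big((\ell-3d)W_1+3d\big),\qquad n\gamma_j(n)\ge\mathbb E\,\frac{n}{n\Pi_j+6b}\ge\frac{A_j(n/b)}7.\tag{4}$$

**Lemma 3.1.** *Suppose that $R$ has margin $\tau>0$ at every staircase in an open set $\mathcal U$. Let $1\le j\le J$, let $x\in\mathcal U$ be a staircase with at most $J-j$ jumps, and let $G$ be the profile of a block of $x$ of length $\ell\ge2d$. Then*

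*(i) $G(s)\ge\tau\gamma_{j-1}(\max\{s+d,\ell-s\})$ for $d\le s\le\ell-2d$;*

*(ii) $\min\{G(d),G(\ell-d)\}\ge\tau\gamma_j(\ell)$.*

*Proof.* We use induction on $j$. For $b\le s<t\le\ell-b$ and small $\eta$, both $x+\eta h_s$ and $x+\eta h_t$ are staircases in $\mathcal U$ with at most $J-j+1$ jumps. Consider the inequalities
$$\begin{aligned}(\ell-s)G(s)-(\ell-t)G(t)&\ge\tau(t-s)\gamma_k(t),\\ tG(t)-sG(s)&\ge\tau(t-s)\gamma_k(\ell-s).\end{aligned}\tag{5}$$

They hold with $k=0$ for all such $s,t$. Indeed, the margin makes the profile of a piece of length $m\ge2$ at least $\tau/m$ at positions $1$ and $m-1$. Lemma 2.2 then gives the case $t=s+1$, and summation gives the rest.

They also hold with $k=j-1$ when $d\le s$ and $t=s+d\le\ell-d$. For $j\ge2$, this follows from Lemma 2.2 and the induction hypothesis (ii), since the pieces involved have length at least $2d$.

If $G(s)\le G(t)$, the first left side in (5) is at most $(t-s)G(s)$. Otherwise the second is. Thus (5) implies
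$$G(s)\ge\tau\gamma_k(\max\{t,\ell-s\}),\tag{6}$$
which proves (i).

For (ii), it suffices by symmetry to treat $G(d)$. If $\ell<4d$, apply (6) with $k=0$, $s=d$ and $t=d+1$ to get $G(d)\ge\tau/\min\{\ell,3d\}\ge\tau\gamma_j(\ell)$.

If $\ell\ge4d$, let $s$ be the multiple of $d$ in $[\frac{\ell-d}2,\frac{\ell+d}2)$. Then $d\le s\le\ell-2d$ and $\ell-s\le s+d$. Sum the first line of (5) over the pairs $(d,2d),\dots,(s-d,s)$, and apply (i) at $s$:
$$\begin{aligned}(\ell-d)G(d)&\ge\tau\sum_{i=2}^{s/d}d\,\gamma_{j-1}(id)+\tau(\ell-s)\gamma_{j-1}(s+d)\\&\ge\tau\int_d^\ell\gamma_{j-1}\Big(\min\{u,\tfrac{\ell+d}2\}+d\Big)\,du\\&=\tau(\ell-d)\,\mathbb E\,\gamma_{j-1}\big((\ell-d)W_1+2d\big).\end{aligned}$$
Since $W_1\le1/2$, we have $(\ell-d)W_1+2d\le(\ell-3d)W_1+3d$. Now (4) gives (ii). ∎

To deduce the lower bound of Theorem 1.1, absorb $\lambda$ into $R$ and assume the hypothesis of Lemma 2.1. Let $h_t$ refer to the block $(0,n]$, with $b\le t\le n-b$, and take $\mu^0=\delta h_t$.

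With probability at least $1/2-\alpha>0$, both (2) and $\langle\epsilon,h_t\rangle\le0$ hold. Then $\widehat\mu=x+\theta h_t$ with $x$ constant and $\theta>0$, and (3) gives
$$\delta\,\frac{t(n-t)}n\ge\langle Y-\widehat\mu,h_t\rangle\ge R'(x;h_t).\tag{7}$$
Take $t=d$. Lemmas 2.1 and 3.1(ii), with $j=J$ and $\mathcal U=\mathbb R^n$, yield $\delta\ge\sigma z_\alpha n\gamma_J(n)$. By (4), **no seminorm with deterministic tuning recovers all staircases below $\sigma z_\alpha A_J(n/b)/7$**.

A single weighted total variation $\sum_qw_q|(Dx)_q|$ can be far from this bound. Take $b=1$ and $J=2$, and set $w_0=w_n=0$. The margin at a staircase with the block $\{q,q+1\}$ forces $2w_q-w_{q-1}-w_{q+1}\ge\sqrt2\,\sigma z_\alpha$ for every $q$. Hence $w_1\ge\sigma z_\alpha(n-1)/\sqrt2$, and (7) gives $\delta\ge\sigma z_\alpha n/\sqrt2$. Yet $A_2(n)$ is only of order $\log^2n$. We will attain the lower bound with a *maximum* of weighted total variations.

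### A Family of Weights

For real $\ell>0$ put $a_j(\ell)=A_j(\ell/b)$ and $c_j(\ell)=a_j(\ell)/\ell$. By definition, $a_j$ is concave, $c_j$ is nonincreasing, $c_{j-1}\le c_j$, and $c_0(\ell)=1/\max\{\ell,b\}$. Conditioning on $W_j$ gives
$$a_j(\ell)=\int_0^\ell c_{j-1}(\min\{u,\ell/2\})\,du.\tag{8}$$
For $j\ge1$, define $f=f_j^\ell$ on $[0,\ell]$ by
$$f(t)=f(\ell-t)=t\int_t^\ell c_{j-1}(\min\{u,\ell/2\})\,du,\qquad0\le t\le\ell/2.$$

**Lemma 3.2.** *The function $f=f_j^\ell$ has the following properties.*

*(a) $c_{j-1}(\ell/2)\le\dfrac{f(t)}{t(\ell-t)}\le c_j(\ell)$ for $0<t<\ell$.*

*(b) $\dfrac{f(t)}t+\dfrac{f(t)}{\ell-t}\ge a_{j-1}(t)+a_{j-1}(\ell-t)$ for $0<t<\ell$.*

*(c) $\dfrac{f(s)}s\ge\dfrac{f(t)}t+(t-s)c_{j-1}(t)$ for $0<s<t\le\ell$. In particular, $\dfrac{f(t)}t+a_{j-1}(t)\le a_j(\ell)$.*

*(d) $f_j^\ell(t)-f_j^{\ell-1}(t)\le t\,c_j(\ell)$ for integers $t,\ell$ with $0<t<\ell-1$.*

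*Proof.* (a) For $t\le\ell/2$, the ratio is the average over $(t,\ell)$ of the nonincreasing integrand in (8). The other case is symmetric.

(b) By (a), the left side is at least $\ell c_{j-1}(\ell/2)=2a_{j-1}(\ell/2)$. Now use concavity.

(c) On $(0,\ell/2)$ we have $-(f(t)/t)'=c_{j-1}(t)$. On $(\ell/2,\ell)$, symmetry gives $f'(t)=a_{j-1}(\ell-t)-f(t)/(\ell-t)$, so (b) implies $-(f(t)/t)'\ge c_{j-1}(t)$. Integrate from $s$ to $t$. The last assertion follows by letting $s\downarrow0$.

(d) By (8) and (a), $\Delta=a_j(\ell)-a_j(\ell-1)\le c_{j-1}(\ell/2)\le c_j(\ell)$. If $t\le(\ell-1)/2$, the difference in (d) equals $t\Delta$. Otherwise $m=\ell-t\le\ell/2$, and the difference equals
$$\frac{f(m)}m+(m-1)\Big(\Delta-\int_{m-1}^mc_{j-1}(u)\,du\Big)\le\frac{f(m)}m\le t\,c_j(\ell).\qquad∎$$

For each integer $\ell\ge1$ we now define finite families $\mathcal W_j[0,\ell]$ of functions on $[0,\ell]$. Families on other intervals are obtained by translation, and every function is extended by zero outside its interval.

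- $\mathcal W_0[0,\ell]$ consists of the parabola $q\mapsto c_0(\ell)q(\ell-q)$.
- $\mathcal W_j[0,\ell]$ consists of $\mathcal W_{j-1}[0,\ell]$ and all functions
$$w=f_j^\ell(p)\Lambda_p+w^-+w^+,\qquad w^-\in\mathcal W_{j-1}[0,p],\quad w^+\in\mathcal W_{j-1}[p,\ell].\tag{9}$$

Here $p\in(0,\ell)$ is an integer, and $\Lambda_p$ is the tent function equal to $1$ at $p$ and to $0$ at both ends. We call $p$ the *first pivot* of $w$. The *pivots* of $w$ are all the split points used in its construction. Each family is invariant under reflection.

**Lemma 3.3.** *Let $w\in\mathcal W_j[0,\ell]$.*

*(i) The function $w$ is concave, and its slopes lie in $[-a_j(\ell),a_j(\ell)]$.*

*(ii) If $\ell\ge2$, some $\tilde w\in\mathcal W_j[0,\ell-1]$ satisfies $w(q)\le\tilde w(q)+q\,c_j(\ell)$ on $[0,\ell-1]$.*

*(iii) Let $Q$ be a set of at most $j$ integers in $(0,\ell)$. Some $\tilde w\in\mathcal W_j[0,\ell]$ has every point of $Q$ as a pivot and satisfies $\tilde w\ge w$ on $Q$.*

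*Proof.* All three claims are immediate for $j=0$, and we use induction. In (i) and (ii), the case $w\in\mathcal W_{j-1}[0,\ell]$ follows from $c_{j-1}\le c_j$, so there we assume (9).

(i) At $p$, the slope of $w^-+w^+$ rises by at most $a_{j-1}(p)+a_{j-1}(\ell-p)$. By Lemma 3.2(b), the slope of the tent term falls by at least as much. So $w$ is concave. Its slope at $0$ is at most $f(p)/p+a_{j-1}(p)\le a_j(\ell)$, and the other end is symmetric.

(ii) If $p=\ell-1$, take $\tilde w=w^-$ and use Lemma 3.2(a). Otherwise put $m=\ell-p\ge2$. Form $\tilde w$ on $[0,\ell-1]$ with the same $p$ and $w^-$, replacing $w^+$ by the function supplied by the induction hypothesis.

Then $w-\tilde w$ is bounded above by a function that vanishes at $0$ and is linear on $[0,p]$ and on $[p,\ell-1]$. By Lemma 3.2(d), its value at $p$ is at most $p\,c_j(\ell)$. By Lemma 3.2(c) and (a), its value at $\ell-1$ is
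$$\frac{f(m)}m+(m-1)c_{j-1}(m)\le f(1)\le(\ell-1)c_j(\ell).$$
This proves (ii).

(iii) Assume that $Q$ is nonempty. If $w\in\mathcal W_{j-1}[0,\ell]$, regard it as having first pivot $p=\ell$, with $f(\ell)=0$ and $w^-=w$.

Suppose that $p>\max Q$. Apply (ii) to $w^-$ and then Lemma 3.2(c). For $q\le p-1$ this gives
$$w(q)\le q\Big(\frac{f(p)}p+c_{j-1}(p)\Big)+\tilde w^-(q)\le q\,\frac{f(p-1)}{p-1}+\tilde w^-(q).$$
The right side is the restriction of a member of $\mathcal W_j[0,\ell]$ with first pivot $p-1$.

By repeating this step or its mirror image, we reach $\min Q\le p\le\max Q$ without decreasing $w$ on $Q$. Each of the open intervals $(0,p)$ and $(p,\ell)$ now contains at most $j-1$ points of $Q$. Apply the induction hypothesis to $w^-$ and $w^+$. ∎

Part (iii) is modeled on the fact behind binary segmentation, that a noiseless CUSUM statistic peaks at a true jump (Venkatraman, 1992).

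Our two penalties are
$$R^\uparrow(x)=\max_{w\in\mathcal W_J[0,n]}\sum_{q=1}^{n-1}w(q)|x_{q+1}-x_q|,\qquad R^*(x)=R^\uparrow(x_{(1)},\dots,x_{(n)}),$$
where $x_{(1)}\le\dots\le x_{(n)}$ are the sorted coordinates. The sorting device is that of Bach (2011). Both penalties can be evaluated in $O(Jn^3)$ operations by dynamic programming over (9).

The weights are nonnegative, so $R^\uparrow$ is a seminorm. Put $k^w_i=w(i-1)-w(i)$, which is nondecreasing in $i$ by Lemma 3.3(i). Summation by parts and the rearrangement inequality give
$$R^*(x)=\max_{w}\max_{\pi}\sum_{i=1}^nk_i^w\,x_{\pi(i)},\tag{10}$$
where $\pi$ ranges over permutations. Together with reflection invariance, this shows that $R^*$ is a seminorm. All its subgradients lie in $[-A,A]^n$, where $A=A_J(n/b)\ge2$.

Between consecutive pivots or endpoints at distance $m'$, a weight is a parabola with second derivative $-2c_0(m')$. Lemma 3.3 therefore has the following consequence. *For every admissible $x$, the maximum in $R^\uparrow(x)$ is attained by a weight $w$ such that*
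$$q\mapsto w(q)+q^2/m\ \text{ is concave on }[i,i+m]\quad\text{for every block }(i,i+m]\text{ of }x.\tag{11}$$

### Signals with Arbitrary Signs

Let $\mu^0\in\Theta(\delta)$ and $V=V(\mu^0)$, and let $F$ be the objective in (1). For $x\in V$ and $u\perp V$,
$$F(x+u)-F(x)=\tfrac12\|u\|^2-\langle\epsilon,u\rangle+\lambda\big(R(x+u)-R(x)\big).\tag{12}$$
We claim that, for all such $x$ and $u$,
$$R^*(x+u)\ge R^*(x)+\tfrac12\|u\|_1.\tag{13}$$

By continuity, we may assume that $x$ takes distinct values on distinct blocks of $\mu^0$. The sorted version of $x$ is admissible, so choose a maximizing weight for it that satisfies (11). In (10), use the permutation that sorts $x$ and breaks ties by sorting $u$.

Consider a block of length $m$, on which $u$ has sorted values $u_{(1)},\dots,u_{(m)}$ with sum zero. By (11), the coefficients assigned to these values increase by at least $2/m$ at each step. Their contribution is therefore at least
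$$\frac2m\sum_{i=1}^m i\,u_{(i)}=\frac1{2m}\sum_{i,i'}|u_{(i)}-u_{(i')}|\ge\frac12\sum_{i=1}^m|u_{(i)}|.$$
Summing over blocks proves (13).

Now take $R=R^*$ and $\lambda=2\sigma\sqrt{2\log(2n/\alpha)}$. With probability at least $1-\alpha$ we have $\|\epsilon\|_\infty\le\lambda/2$. On this event, (12) and (13) force $\widehat\mu\in V$. Since $\|Y-\widehat\mu\|_\infty\le\lambda A$,
$$\|\widehat\mu-\mu^0\|_\infty\le\lambda A+\lambda/2\le\tfrac54\lambda A.$$
Thus **$R^*$ achieves perfect sign recovery for all sign patterns once $\delta>\frac52\lambda A$**. This is the bound on $\delta^*$.

### The Staircase Signals

Let $\mu^0\in\Theta^\uparrow(\delta)$ have jump set $Q$, and let $P$ be the orthogonal projection onto $V=V(\mu^0)$. If $q$ is the $s$-th point of a block of length $m$, put $v_q=s(m-s)/m$.

Suppose that $x\in V$ has the same jump signs as $\mu^0$, and let $u\perp V$. Choose $w$ as in (11), and let $\bar w\ge0$ be its linear interpolant on $Q\cup\{0,n\}$. Then $w(q)-\bar w(q)\ge v_q$. Also $\sum_q\bar w(q)(Du)_q=0$, because the increments of $\bar w$ form a vector in $V$. Hence
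$$\begin{aligned}R^\uparrow(x+u)-R^\uparrow(x)&\ge\sum_{q\in Q}w(q)(Du)_q+\sum_{q\notin Q}w(q)|(Du)_q|\\&\ge\sum_{q\notin Q}v_q|(Du)_q|.\end{aligned}\tag{14}$$

On the other hand, $\langle\epsilon,u\rangle=-\sum_{q\notin Q}B_q(Du)_q$, where $B_q=\sum_{i\le q}(\epsilon-P\epsilon)_i$. These are the discrete Brownian bridges of Rojas and Wahlberg (2014) and Rinaldo (2014), and $B_q\sim N(0,\sigma^2v_q)$.

Put $\omega=\alpha/(5(J+1))\le1/20$ and $\lambda=2\sigma\sqrt{\log(1/\omega)}$. Consider the event that $\|P\epsilon\|_\infty\le\lambda$ and $|B_q|\le\lambda v_q$ for all $q$. Since $v_q\ge\min\{s,m-s\}/2$, Gaussian tail bounds show that it fails with probability at most
$$(J+1)\Big(2\omega^2+\frac{4\omega}{1-\omega}\Big)\le\alpha.$$

On this event, let $x$ solve (1) with penalty $R^*$ and data $PY$. By (13), $x\in V$, and $\|x-\mu^0\|_\infty\le\lambda(A+1)\le\frac32\lambda A$. If $\delta>3\lambda A$, then $x$ has the jump signs of $\mu^0$, and so do nearby points of $V$.

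The two penalties agree at those points. So $x$ is also a local minimizer over $V$ of the objective with penalty $R^\uparrow$ and data $Y$. By (12) and (14), it is a local minimizer over $\mathbb R^n$, and hence equals $\widehat\mu$. Thus **$R^\uparrow$ achieves perfect sign recovery for staircases once $\delta>3\lambda A$**. This completes the proof of Theorem 1.1.

## 4 Other Penalties and Data-Dependent Tuning

Rinaldo (2014) also counts a success when (2) holds for *some* $\lambda$. One could also use convex penalties that are not seminorms. The next result shows that, in either case, a fit with the right jumps must sometimes lie far from the data.

**Theorem 4.1.** *Let $0<\alpha<1/2$, $N=n/b\ge4$, and let $\delta,\rho>0$ be arbitrary. Call a fit successful if it satisfies (2) and $\|Y-\widehat\mu\|_\infty\le\rho$.*

*(i) Let $\widehat\mu=T(Y)$, where $T$ is $1$-Lipschitz in the Euclidean norm. This includes (1) with any closed proper convex penalty and deterministic $\lambda$. If the fit is successful with probability at least $1-\alpha$ throughout $\Theta^\uparrow(\delta)$, then*
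$$\rho\ge\tfrac1{14}\,\sigma z_\alpha A_J(N).$$

*(ii) Let $R$ be a seminorm, $J\ge2$ and $N\ge16$. Suppose that, throughout $\Theta^\uparrow(\delta)$, with probability at least $1-\alpha$ some $\lambda>0$ makes (1) successful. Then, for an absolute constant $C$,*
$$\rho\ge\frac{\sigma z_\alpha A_J(N)}{C\log\log N}.$$

*Proof.* Put $\tau=\sigma z_\alpha$, abbreviate $A_j=A_j(N)$, and let $h_t$ refer to the block $(0,n]$.

(i) Let $K$ be the closed convex hull of those residuals $y-T(y)$ that lie in $[-\rho,\rho]^n$, and let $R$ be its support function. Since $T$ is $1$-Lipschitz, residuals $r,r'$ at data $y,y'$ satisfy $\langle r-r',y-y'\rangle\ge0$.

Follow the proof of Lemma 2.1 along successful fits. Taking $y=Mx+\epsilon$ and dividing by $M$, we find that any limit point $r$ of the residuals satisfies $\langle r-r',x\rangle\ge0$ for all $r'\in K$. Thus $r\in\partial R(x)$, and $R$ has margin $\tau$ at every staircase. Lemma 3.1(ii) at $x=0$ gives
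$$\tau\,d(n-d)\gamma_J(n)\le R(h_d)\le\rho\|h_d\|_1=2\rho\,d(n-d)/n.$$
Now use (4).

(ii) Let $G$ be the profile of the zero vector, and put $\kappa=\tau/(3\rho)$. We have $G(t)>0$ for all $t$. Otherwise every residual would be orthogonal to $h_t$, and recovery at $\mu^0=0$ would force $\langle\epsilon,h_t\rangle=0$.

The open cone $\mathcal U_t=\{x:R(x)>nG(t)\|x\|_1/3\}$ contains $h_t$. For a successful fit in this cone,
$$\lambda R(\widehat\mu)=\langle Y-\widehat\mu,\widehat\mu\rangle\le\rho\|\widehat\mu\|_1,$$
so $\lambda\le\bar\lambda=3\rho/(nG(t))$.

Repeat the proof of Lemma 2.1 at a staircase $x\in\mathcal U_t$, taking limit points of $r_M/\lambda_M$. The residuals are bounded, so $\widehat\mu/M\to x$ and the fits eventually lie in $\mathcal U_t$. For each $v\perp V(x)$, we obtain $\langle\epsilon,v\rangle\le\max\{0,\bar\lambda R'(x;v)\}$ with probability at least $1-\alpha$. Hence $R$ has margin $\kappa nG(t)$ at every staircase in $\mathcal U_t$.

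Put $g(t)=(n-t)G(t)$ and $s=d\lfloor n/(2d)\rfloor$. For $t=2d,3d,\dots,s$, apply Lemma 3.1(ii) to $\eta h_t$ with $j=J-1$. The first inequality of Lemma 2.2 gives $g(t-d)\ge g(t)(1+\kappa d\gamma_{J-1}(t))$.

Next apply Lemma 3.1(i), with $j=J-1$, to the right block of $\eta h_d$. The second inequality of Lemma 2.2, for the pair $(d,s)$, gives
$$sG(s)\ge(s-d)\,\kappa nG(d)\,\gamma_{J-2}(n).$$
Since $2d\le s\le n/2$, these bounds and (4) yield
$$\prod_{i=2}^{s/d}\big(1+\kappa d\gamma_{J-1}(id)\big)\le\frac{g(d)}{g(s)}\le\frac{28}{\kappa A_{J-2}}.\tag{15}$$

In particular $\kappa\le28$, so each $\kappa d\gamma_{J-1}(id)$ is at most $14$. On $[0,14]$ we have $\log(1+y)\ge y/6$. For $u\ge(i-2)d$,
$$\gamma_{J-1}(id)\ge\mathbb E\,(u\Pi_{J-1}+10b)^{-1}\ge c_{J-1}(u)/11.$$
Because $s-d\ge n/4$, equation (8) now gives
$$\sum_{i=2}^{s/d}d\gamma_{J-1}(id)\ge\frac1{11}\int_0^{n/4}c_{J-1}(u)\,du\ge\frac{A_J}{44}.$$

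By the Appendix, $A_J\le A_1^2A_{J-2}$ and $A_1=2+\log(N/2)$. With $X=\kappa A_J$, (15) therefore implies $X/264\le\log(28A_1^2/X)$. Hence $X=O(\log\log N)$, which is the claim. ∎

At $\alpha=n^{-c}\le1/4$, part (i) is attained up to a constant by $R^*$, for jumps as in Theorem 1.1. So for $J\ge2$, **even oracle tuning reduces the required distance from the data by at most a factor of order $\log\log(n/b)$**.

## 5 Discussion

I have shown that the factor $b_{\max}/b_{\min}$ in Rinaldo's condition, which can be of order $n/b$, may be replaced by $A_J(n/b)$ through a change of seminorm. The restriction to alternating signs then disappears. With deterministic tuning, no seminorm achieves a factor of smaller order over the whole class. For a bounded number of jumps, each additional jump costs one logarithm, and a logarithmic number of jumps is already as hard as an unrestricted number.

The results have three limits. The lower bound uses staircases whose jumps have very different magnitudes, so it does not apply to classes in which the magnitudes are comparable. For arbitrary signs and fixed $\alpha$, the bounds on $\delta^*$ differ by a factor of order $\sqrt{\log n}$. Finally, Theorem 4.1 bounds the distance from the data, and I do not determine the minimum jump size in its two settings.

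## 6 Appendix: The Function $A_J$

The variable $\log(1/W_i)-\log2$ equals $0$ with probability $1/2$ and is otherwise standard exponential. If $\Gamma_k$ is a sum of $k$ independent standard exponentials and $L\ge0$, then
$$\mathbb E\min\{e^L,e^{\Gamma_k}\}=1+\int_0^Le^u\,\mathbb P(\Gamma_k>u)\,du=\sum_{i=0}^k\frac{L^i}{i!}.$$
We have $A_J(N)=N$ for $N\le2^J$. For $N\ge2^J$, conditioning on the number of exponential terms gives
$$A_J(N)=\sum_{k=0}^J\binom Jk\sum_{i=0}^k\frac{(\log(N/2^J))^i}{i!}.$$
In particular, $A_1(N)=2+\log(N/2)$ for $N\ge2$, and $A_J(N)\sim(\log N)^J/J!$ for fixed $J$. Since $\min\{N,xy\}\le\min\{N,x\}\min\{N,y\}$ for $N,x,y\ge1$, we also have $A_j(N)\le A_1(N)A_{j-1}(N)$.

Put $\nu=\mathbb E\log(1/W_1)=\frac12+\log2$ and fix $0<\eta<1$. If $J\ge(1+\eta)\nu^{-1}\log N$, the law of large numbers gives $A_J(N)/N\to1$. If $J\le(1-\eta)\nu^{-1}\log N$, use
$$A_J(N)\le N^{1-p}\big(\mathbb E\,W_1^{-p}\big)^J,\qquad \log\mathbb E\,W_1^{-p}=p\nu+O(p^2).$$
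For sufficiently small $p>0$, this gives $A_J(N)\le N^{1-p\eta/2}$.
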